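# On the hardness gap and the existence of necessarily efficient solutions in interval multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible point of a multiobjective linear program with interval objective coefficients is necessarily efficient if it is efficient whichever values the coefficients take. Testing this property is known to be co-NP-complete at a non-degenerate vertex. We determine, up to a factor $n^\varepsilon$, how large a safety margin removes the hardness. Here $n$ is the number of variables, and the number of objectives is part of the input. For every $\varepsilon\in(0,1)$, it is co-NP-hard to distinguish a non-degenerate vertex that remains necessarily efficient when all radii are multiplied by $n^{1-\varepsilon}$ from one that is not necessarily efficient. For the factor $2n+1$, one linear program makes this distinction at any feasible point. Existence of a necessarily efficient solution on a bounded polyhedron, whose complexity Hladík left open, has the same threshold. It is $\Sigma_2^p$-complete with the gap $n^{1-\varepsilon}$ and NP-complete with the gap $2n+1$. Without a gap, existence is $\Sigma_2^p$-complete already for two objectives and co-NP-complete for one.

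**Keywords:** *Multiobjective linear programming, interval matrix, efficient solution, hardness of approximation, polynomial hierarchy, plank theorem.*

## 1 Introduction

The objective coefficients of a multiobjective linear programming (MOLP) problem are often known only up to intervals. It is then natural to ask for a solution that is efficient for every admissible choice of the coefficients. Such solutions are called necessarily efficient. Their study goes back to Bitran [3], who gave an implicit enumeration test; see [14] for a survey.

Hladík [9, 10] proved that testing necessary efficiency is co-NP-complete, even for a non-degenerate basic solution. He deduced in [9] that existence of a necessarily efficient point is NP-hard. That reduction uses an unbounded cone, and he asked about the complexity on bounded polyhedra. Sufficient or necessary conditions appear in [3, 7, 8, 9]. Hladík and Sitarz [11] showed that it is NP-hard to compute the supremal tolerance, which measures how far the intervals can be widened without losing efficiency.

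These hardness results concern exact answers. They leave room for a fast test that is reliable whenever the point is efficient with a moderate margin. We show that, in general, the margin has to be almost linear in the number $n$ of variables. Let a gap $\gamma\ge1$ be given. An algorithm must answer "yes" if necessary efficiency survives the multiplication of all radii by $\gamma$, and "no" if it fails for the original radii. Our main result, Theorem 2, gives the following classification for every fixed $\varepsilon\in(0,1)$, with the number of objectives part of the input.

| | $\gamma=n^{1-\varepsilon}$ | $\gamma=2n+1$ |
|---|---|---|
| testing a given point | co-NP-complete | polynomial |
| existence of a point | $\Sigma_2^p$-complete | NP-complete |

The left column holds for bounded polyhedra with only non-degenerate vertices and for integer data of magnitude at most $2n$. It strengthens Theorem 5 and Corollary 1 of [9], which concern $\gamma=1$. The algorithms in the right column need no non-degeneracy. It follows that the supremal tolerance can be approximated within the factor $3n$, but not within $n^{1-\varepsilon}$ unless P = NP. In Theorem 3 we also classify the exact existence problem for every fixed number of objectives.

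Related approximation questions have been studied for the distance of a matrix to singularity. Coxson and DeMarco [4] proved MAX-SNP-hardness, Rump [15] obtained bounds that are tight up to a linear factor, and Fu [5] proved inapproximability of the real structured singular value. Our upper bound combines a lifting in the spirit of Balas, Ceria and Cornuéjols [1] with Ball's plank theorem [2]. Plank theorems were recently applied to the distance to singularity by Zhang [19]. Our reduction for two objectives relies on the large shadows of Klee–Minty cubes, due to Gärtner, Helbling, Ota and Takahashi [6].

Section 2 defines the problems and Section 3 collects basic properties of necessary efficiency. Section 4 presents the linear programming test, and Section 5 contains the complexity results.

We write $e$ for the all-ones vector and $\operatorname{diag}(z)$ for the diagonal matrix with diagonal $z$. Absolute values, signs and inequalities are taken entrywise, with $\operatorname{sgn}(0)=1$. The relation $y\gneqq0$ means $y\ge0$ and $y\ne0$.

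## 2 Preliminaries

Consider the problem

$$\max_{x\in\mathcal M}\ Cx,\qquad \mathcal M:=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

with $C\in\mathbb R^{s\times n}$. A point $x^*\in\mathcal M$ is *efficient* if no $x\in\mathcal M$ satisfies $C(x-x^*)\gneqq0$. We denote by $P$ the set of constraints active at $x^*$, and by $A_P$ the corresponding submatrix of $A$. A vertex is *non-degenerate* if $|P|=n$.

The uncertainty is given by a midpoint matrix $C^c$ and a radius matrix $C^\Delta\ge0$. All input data are rational. For $\delta\ge0$ put

$$\boldsymbol C_\delta:=[C^c-\delta C^\Delta,\ C^c+\delta C^\Delta].$$

We call $x^*\in\mathcal M$ *$\delta$-efficient* if it is efficient for all $C\in\boldsymbol C_\delta$. *Necessarily efficient* means $1$-efficient. The *supremal tolerance* of $x^*$, on the scale prescribed by $C^\Delta$, is

$$\rho(x^*):=\sup\{\delta\ge0\mid x^*\text{ is }\delta\text{-efficient}\},$$

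with $\sup\emptyset:=0$.

For $\gamma=\gamma(n)\ge1$ we study two promise problems.

- $\mathrm{Test}(\gamma)$. A point $x^*\in\mathcal M$ is given. The answer is "yes" if $x^*$ is $\gamma$-efficient, and "no" if it is not necessarily efficient.
- $\mathrm{Exist}(\gamma)$. The answer is "yes" if some point of $\mathcal M$ is $\gamma$-efficient, and "no" if no point of $\mathcal M$ is necessarily efficient.

A promise problem belongs to a complexity class if some language of that class contains all its yes-instances and none of its no-instances. Hardness refers to polynomial many-one reductions that respect the promise. The exact problems are $\mathrm{Test}(1)$ and $\mathrm{Exist}(1)$.

Our reductions start from a formula $\varphi$ in conjunctive normal form, with $N\ge1$ variables and three literals per clause. Assignments are vectors in $\{\pm1\}^N$, where $+1$ means true. We identify a literal with the linear form $\ell(\xi)=\xi_i$ or $\ell(\xi)=-\xi_i$.

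Given $0\le p\le N$, call $a\in\{\pm1\}^p$ *blocking* if no satisfying assignment of $\varphi$ begins with $a$. Deciding whether a blocking vector exists is $\Sigma_2^p$-complete [17, 18]. (The superscript in $\Sigma_2^p$ is unrelated to the number $p$.) For $p=0$ this is unsatisfiability, which is co-NP-complete.

## 3 Necessary efficiency

The first lemma is Theorem 1 of [9], applied to $\boldsymbol C_\delta$.

**Lemma 1.** *A point $x^*\in\mathcal M$ fails to be $\delta$-efficient if and only if some $d\in\mathbb R^n$ satisfies*

$$A_Pd\le0,\qquad C^cd+\delta C^\Delta|d|\gneqq0.\tag{2}$$

*Proof.* The point is not efficient for $C$ exactly when $Cd\gneqq0$ for some $d$ with $A_Pd\le0$. Every $C\in\boldsymbol C_\delta$ satisfies $Cd\le C^cd+\delta C^\Delta|d|$, and equality holds for $C=C^c+\delta C^\Delta\operatorname{diag}(\operatorname{sgn}d)$. ∎

We call a solution of (2) a *$\delta$-improving direction*. The proof shows that one exists if and only if, for some $\sigma\in\{\pm1\}^n$, the linear system

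$$A_Pd\le0,\quad Cd\ge0,\quad e^TCd\ge1,\qquad\text{where }C=C^c+\delta C^\Delta\operatorname{diag}(\sigma),\tag{3}$$

is solvable.

**Lemma 2.** *If a $\delta$-efficient point exists, then there is one whose size is polynomial in the size of $(A,b)$. If $\mathcal M$ is moreover bounded, then there is a $\delta$-efficient vertex. For every $\gamma\ge1$, $\mathrm{Test}(\gamma)$ is in co-NP and $\mathrm{Exist}(\gamma)$ is in $\Sigma_2^p$.*

*Proof.* Let $x^*$ be $\delta$-efficient. At any point of the face $\{x\in\mathcal M\mid A_Px=b_P\}$, the active set contains $P$. By Lemma 1, the whole face is therefore $\delta$-efficient. It contains a point of polynomial size [16, Ch. 10], and it contains a vertex if it is bounded.

For the last claim it suffices to treat $\gamma=1$. A vector $\sigma$ for which (3) is solvable certifies that a given point is not necessarily efficient. Existence means that there is a feasible point of polynomial size for which (3) is unsolvable for all $\sigma$. ∎

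**Lemma 3.** *Given the data and $x^*\in\mathcal M$, one can compute in polynomial time an integer $R\ge2$ such that $\rho(x^*)\in\{0,\infty\}\cup[1/R,R]$.*

*Proof.* A system $Bd\le\beta$ is solvable if and only if it has a feasible basic solution. By this we mean a solution obtained from a nonsingular submatrix of order $\operatorname{rank}B$, with the other variables set to zero. Up to sign, the slacks of a basic solution are quotients of minors of $(B\mid\beta)$. Hence solvability depends only on the signs of these minors.

Clear the denominators of the data in (3). Each entry then has the form $k_0+k_1\delta$, with integers $|k_0|,|k_1|\le H$, where $H\ge1$ is an easily computed bound independent of $\sigma$. Put $R:=(n+1)!\,(2H)^{n+1}+1$. Every minor is an integer polynomial in $\delta$ whose coefficients have magnitude at most $R-1$. By Cauchy's bound, it either vanishes identically or has all its positive roots in $(1/R,R)$. So $\delta$-efficiency of $x^*$ does not depend on $\delta$ within $(0,1/R]$, nor within $[R,\infty)$. Since the matrices $\boldsymbol C_\delta$ are nested, the claim follows. ∎

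## 4 A sufficient and a necessary condition with a guarantee

We use the following form of the plank theorem.

**Lemma 4** (Ball [2, Theorem 2′], with equal weights)**.** *Let $G\in\mathbb R^{k\times k}$ have all diagonal entries equal to $1$, and let $\mu\in\mathbb R^k$. Then there is $\lambda\in\mathbb R^k$ such that $\sum_j|\lambda_j|\le1$ and $|(G\lambda)_i-\mu_i|\ge1/k$ for all $i$.*

Let $J$ be the set of indices of the nonzero columns of $C^\Delta$. If $C^\Delta=0$, take $J=\{1\}$. Put $q:=|J|$, so that $1\le q\le n$. For $\delta>0$, let $S(\delta)$ be the following linear system in the variables $x,u\in\mathbb R^n$ and $w^j\in\mathbb R^n$, $j\in J$:

$$\begin{aligned}
&A_P(x\pm w^j)\le0,\qquad C^c(x\pm w^j)+2\delta C^\Delta u\ge0,\qquad w^j_j=u_j\qquad(j\in J),\\
&u\ge0,\qquad e^T(C^cx+\delta C^\Delta u)\ge1.
\end{aligned}$$

Both signs are imposed. The system has polynomial size, whether or not $x^*$ is degenerate.

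**Theorem 1.** *Let $x^*\in\mathcal M$ and $\delta>0$.*

*(a) If $S(\delta)$ is unsolvable, then $x^*$ is $\delta$-efficient.*

*(b) If $S(\delta)$ is solvable, then $x^*$ is not $\delta'$-efficient for any $\delta'>2q\delta$.*

*Proof.* (a) Suppose that $d$ is a $\delta$-improving direction. Scale it so that $e^T(C^cd+\delta C^\Delta|d|)=2$, and put

$$x:=\tfrac12d,\qquad u:=\tfrac12|d|,\qquad w^j:=\tfrac12\operatorname{sgn}(d_j)\,d.$$

Each vector $x\pm w^j$ equals $0$ or $d$, and $2\delta C^\Delta u=\delta C^\Delta|d|\ge0$. Hence all constraints of $S(\delta)$ hold.

(b) Take a solution of $S(\delta)$. The convex set

$$K:=\{d\mid A_Pd\le0,\ C^cd+2\delta C^\Delta u\ge0\}$$

contains all the points $x\pm w^j$. It therefore contains $x+\sum_j\lambda_jw^j$ whenever $\sum_j|\lambda_j|\le1$. In particular, $x\in K$.

If $C^\Delta u=0$, then $C^cx\ge0$ and $e^TC^cx\ge1$. Thus $x$ is a $\delta'$-improving direction for every $\delta'\ge0$.

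Otherwise $C^\Delta u\gneqq0$, and the set $J':=\{j\in J\mid u_j>0\}$ is nonempty. Apply Lemma 4 to

$$G_{ij}:=w^j_i/u_i,\qquad\mu_i:=-x_i/u_i\qquad(i,j\in J').$$

We obtain a point $d=x+\sum_{j\in J'}\lambda_jw^j\in K$ with $|d_i|\ge u_i/q$ for all $i\in J'$. The same inequality is trivial for $i\in J\setminus J'$, and the columns of $C^\Delta$ outside $J$ vanish. So $C^\Delta|d|\ge\frac1qC^\Delta u$, and

$$C^cd+\delta'C^\Delta|d|\ \ge\ \Big(\frac{\delta'}q-2\delta\Big)C^\Delta u\ \gneqq\ 0.$$

Lemma 1 completes the proof. ∎

Thus unsolvability of $S(1)$ is sufficient for necessary efficiency, and unsolvability of $S(1/(2q+1))$ is necessary for it.

**Corollary 1.** *For any $x^*\in\mathcal M$, one can compute in polynomial time a value $r\in[0,\infty]$ with $r\le\rho(x^*)\le3qr$.*

*Proof.* By Theorem 1, $\rho(x^*)\ge\delta$ if $S(\delta)$ is unsolvable, and $\rho(x^*)\le2q\delta$ otherwise. Take $R$ from Lemma 3. Test $S(\delta_i)$ for $\delta_i:=(3/2)^i/(3qR)$, $i=0,1,\dots$, up to the first $\delta_i>R$. These are polynomially many systems.

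If $S(\delta_0)$ is solvable, then $\rho(x^*)<1/R$, so $\rho(x^*)=0$. If none of the systems is solvable, then $\rho(x^*)>R$, so $\rho(x^*)=\infty$. In the remaining case, let $i\ge1$ be the first index with $S(\delta_i)$ solvable. Then $\delta_{i-1}\le\rho(x^*)\le2q\delta_i=3q\delta_{i-1}$, and we return $r=\delta_{i-1}$. ∎

**Example 1.** The sufficient condition of [3] and [9, Theorem 2] has no such guarantee. It requires a single positive weight vector that proves efficiency for all realizations. Let

$$\mathcal M=\{x\in\mathbb R^2\mid|x_1|\le x_2\le1\},\qquad\boldsymbol C_\delta=\begin{pmatrix}[1-\delta,1+\delta]&0\\-1&0\end{pmatrix}.$$

For $\delta<1$, one objective increases with $x_1$ and the other decreases. So the non-degenerate vertex $x^*=0$ is $\delta$-efficient. It maximizes the weighted sum $(\lambda_1c_{11}-\lambda_2)x_1$ only if $\lambda_1c_{11}=\lambda_2$. Hence no common weight vector exists for any $\delta>0$. On the other hand, $q=1$, and Theorem 1(b) shows that $S(\delta)$ is unsolvable for all $0<\delta<1/2$.

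## 5 Complexity

We now show that the linear factor in Theorem 1 is close to the best possible. One construction serves for both testing and existence.

Let $\varphi$, $N$ and $p$ be as in Section 2, and let $g\ge1$ be an integer. Introduce the variables

$$t,\qquad\xi_i\quad(1\le i\le N),\qquad y_{ih}\quad(1\le i\le N,\ h=-g,\dots,g).$$

Let $F$ be the set consisting of the linear forms

$$t,\qquad t+\xi_i\quad(i>p),\qquad t+y_{ih}\quad(\text{all }i,h).$$

Add one more variable $z_f$ for each $f\in F$. The feasible set $\mathcal M$ is given by

$$0\le\xi_i\le1\quad(i\le p),\qquad -f\le z_f\le f,\quad f\le1\quad(f\in F).\tag{4}$$

The quantities $\xi_1,\dots,\xi_p$, $f$ and $z_f$ form a linear coordinate system. In these coordinates $\mathcal M$ is a product of $p$ segments and $|F|$ triangles. So $\mathcal M$ is bounded and all its vertices are non-degenerate. The number of variables is $n=p+2|F|$, where $|F|=1+(N-p)+N(2g+1)$. Hence

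$$4Ng\le n\le10Ng.\tag{5}$$

The objectives to be maximized are

$$\begin{aligned}
&t+\xi_i,\quad t-\xi_i&&\text{for all }i,&&\text{(6a)}\\
&t+\ell_1(\xi)+\ell_2(\xi)+\ell_3(\xi)&&\text{for each clause }\ell_1\vee\ell_2\vee\ell_3,&&\text{(6b)}\\
&\pm(6g\,y_{ih}-3g\,\xi_i+ht)&&\text{for all }i,h\text{ and both signs},&&\text{(6c)}\\
&[-3,3]\,y_{ih}-t&&\text{for all }i,h,&&\text{(6d)}\\
&[-1,1]\,z_f&&\text{for all }f\in F.&&\text{(6e)}
\end{aligned}$$

The objectives (6c) and (6d) keep the ratio $\xi_i/t$ of an improving direction away from a fine grid of values, even after the radii have been enlarged. The objectives (6e) rule out unwanted vertices.

For $a\in\{\pm1\}^p$, let $x(a)$ be the vertex with $\xi_i=(1-a_i)/2$ for $i\le p$ and with all other variables zero.

**Lemma 5.** *The problem (4), (6) has the following properties.*

*(i) If $a$ is blocking, then $x(a)$ is $g$-efficient.*

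*(ii) If $a$ is not blocking, then $x(a)$ is not necessarily efficient.*

*(iii) No vertex other than the points $x(a)$ is necessarily efficient.*

*Proof.* We denote the components of a direction $d$ by the names of the variables. At $x(a)$, the system $A_Pd\le0$ reads

$$a_i\xi_i\ge0\quad(i\le p),\qquad|z_f|\le f(d)\quad(f\in F).\tag{7}$$

(i) Suppose that $d$ is a $g$-improving direction. By (6a), $|\xi_i|\le t$ for all $i$. If $t=0$, then $\xi=0$. In that case (6c) gives $y=0$ and (7) gives $z=0$, so $d=0$, which is not improving. We may therefore scale $d$ so that $t=1$.

Now (6c) gives $y_{ih}=(3g\xi_i-h)/(6g)$, and (6d) gives $3g|y_{ih}|\ge1$. Together,

$$|3g\xi_i-h|\ge2\qquad(h=-g,\dots,g).$$

If $|\xi_i|\le1/3$, then an integer $h$ nearest to $3g\xi_i$ lies in $[-g,g]$ and violates this inequality. Thus $|\xi_i|>1/3$ for all $i$.

By (7), the assignment $\sigma:=\operatorname{sgn}\xi$ begins with $a$. If $\sigma$ falsified a clause, each of its three literals would have $\ell(\xi)<-1/3$, and (6b) would be negative. So $\sigma$ satisfies $\varphi$, contrary to $a$ being blocking.

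(ii) Let $\sigma$ be a satisfying assignment beginning with $a$. Define $d$ by

$$t=1,\qquad\xi=\sigma,\qquad y_{ih}=\frac{3g\sigma_i-h}{6g},\qquad z=0.$$

Then $1/3\le|y_{ih}|\le2/3$, and (7) holds. The objectives (6a) are nonnegative at $d$, and one of each pair equals $2$. Each objective (6b) is at least $1+1-1-1=0$. The objectives (6c) and (6e) vanish. The largest value of (6d) is $3|y_{ih}|-1\ge0$. Hence $d$ is $1$-improving.

(iii) At any other vertex we have $f=1$ and $z_f=\pm1$ for some $f\in F$. Replace $z_f$ by $0$ and keep the other variables. The new point is feasible, and only the objective $[-1,1]z_f$ changes. For a suitable realization of its coefficient, this objective increases. ∎

**Theorem 2.** *Let $\varepsilon\in(0,1)$ be fixed, and let the number of objectives be part of the input.*

*(a) $\mathrm{Test}(n^{1-\varepsilon})$ is co-NP-complete and $\mathrm{Exist}(n^{1-\varepsilon})$ is $\Sigma_2^p$-complete. Both remain hard under all of the following restrictions:*

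- *$\mathcal M$ is bounded, all its vertices are non-degenerate, and the tested point is a vertex;*
- *the entries of $A$ and $b$ lie in $\{0,\pm1\}$;*
- *the entries of $C^c$ and $C^\Delta$ are integers of magnitude at most $2n$;*
- *each objective involves at most four variables and has at most one uncertain coefficient.*

*(b) $\mathrm{Test}(2n+1)$ is solvable in polynomial time and $\mathrm{Exist}(2n+1)$ is NP-complete. Moreover, $\mathrm{Exist}(\gamma)$ is NP-hard on bounded polyhedra for every function $\gamma\ge1$.*

*Proof.* (a) Membership is part of Lemma 2. Fix an integer $\kappa\ge1/\varepsilon$ and use the problem (4), (6) with $g:=(10N)^\kappa$. It can be built in polynomial time. By (5) we have $n\le g^{1+1/\kappa}$, so

$$n^{1-\varepsilon}\le g^{(1+1/\kappa)(1-1/\kappa)}<g.\tag{8}$$

No objective coefficient exceeds $6g\le2n$ in magnitude, and the other restrictions are clear from the construction.

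If a blocking vector $a$ exists, then $x(a)$ is $n^{1-\varepsilon}$-efficient by Lemma 5(i) and (8). If none exists, then no vertex is necessarily efficient, by Lemma 5(ii) and (iii). By Lemma 2, no point of $\mathcal M$ is necessarily efficient in that case. This proves $\Sigma_2^p$-hardness of existence.

For $p=0$, the only point of the form $x(a)$ is the origin. It is $n^{1-\varepsilon}$-efficient if $\varphi$ is unsatisfiable, and it is not necessarily efficient otherwise. This proves co-NP-hardness of testing.

(b) Answer "yes" exactly when $S(1)$ is unsolvable. Since $2n+1>2q$, Theorem 1 shows that this solves $\mathrm{Test}(2n+1)$. For $\mathrm{Exist}(2n+1)$, guess a feasible point of polynomial size and run this test. By Lemma 2, some guess succeeds on each yes-instance. By Theorem 1(a), none succeeds on a no-instance.

For NP-hardness, take variables $\xi\in[-1,1]^N$ and one variable $w_j$ for each clause $j$ of $\varphi$. Impose

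$$0\le w_j\le1-\ell(\xi)\qquad\text{for each literal }\ell\text{ of clause }j.$$

The objectives are $\xi_i$ and $-\xi_i$ for all $i$, and $[-1,1]w_j$ for all $j$. A point can be dominated only by a point with the same $\xi$.

If $\sigma$ satisfies $\varphi$, then $(\sigma,0)$ is the only feasible point with $\xi=\sigma$. So it is $\delta$-efficient for every $\delta$.

If $\varphi$ is unsatisfiable, let $(\xi,w)$ be feasible. The assignment $\operatorname{sgn}\xi$ falsifies some clause $j$, whose literals then satisfy $\ell(\xi)\le0$. Hence $w_j$ can be replaced by any value in $[0,1]$ without losing feasibility. Any change of $w_j$ gives a dominating point for a suitable realization. So no point is necessarily efficient. ∎

**Corollary 2.** *The supremal tolerance can be approximated in polynomial time within the factor $3n$. Unless P = NP, it cannot be approximated in polynomial time within $n^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$, even at a non-degenerate vertex.*

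*Proof.* The first claim follows from Corollary 1. In the construction with $p=0$, we have $\rho(0)\ge g$ if $\varphi$ is unsatisfiable and $\rho(0)\le1$ otherwise. By (8), a value $r$ with $r\le\rho(0)\le n^{1-\varepsilon}r$ exceeds $1$ exactly in the first case. ∎

**Remark 1.** The reduction in [9] has a single uncertain objective, whereas ours has many. For $\varepsilon<1/2$ this cannot be avoided unless P = NP. Indeed, with $k$ uncertain objectives, $\mathrm{Test}(\lceil\sqrt n\rceil)$ can be solved by at most $(4n)^k$ linear programs, as follows.

Take a Sylvester–Hadamard matrix whose order lies in $[n,2n)$. Keep its first $n$ columns, and list the resulting rows together with their negatives. For $w\in\mathbb R^n$, the mean of $(\eta^Tw)^2$ over the listed vectors $\eta$ is $\|w\|_2^2$. So some listed $\eta$ satisfies $\sqrt n\,\eta^Tw\ge\|w\|_1$.

Given a $1$-improving direction $d$, apply this to $w=(C^\Delta_{ij}d_j)_j$ for each uncertain row $i$. It follows that $x^*$ is not efficient for one of the matrices with rows

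$$C^c_{i\bullet}+\lceil\sqrt n\rceil\,C^\Delta_{i\bullet}\operatorname{diag}(\eta^i),$$

where each $\eta^i$ is a listed vector. All these matrices lie in $\boldsymbol C_{\lceil\sqrt n\rceil}$, so it suffices to test efficiency for each of them.

We turn to the exact existence problem with a fixed number of objectives. The blocking vector now has to be selected by the trade-off between just two criteria. Let $p\ge1$. For $v\in\mathbb R^p$, put $v_0:=0$ and

$$\alpha_k^{+1}(v):=v_k-\tfrac14v_{k-1},\qquad\alpha_k^{-1}(v):=1-v_k-\tfrac14v_{k-1}\qquad(k=1,\dots,p).$$

The set $Q:=\{v\mid\alpha_k^{\tau}(v)\ge0\text{ for all }k\text{ and }\tau=\pm1\}$ is a Klee–Minty cube [13]. By induction on $k$, we have $Q\subseteq[0,1]^p$, and so

$$\tfrac12\le\alpha_k^{+1}(v)+\alpha_k^{-1}(v)\le1\qquad(v\in Q).\tag{9}$$

The vertices of $Q$ are the points $v(a)$, $a\in\{\pm1\}^p$, determined by $\alpha_k^{a_k}=0$ for all $k$. Define the linear form

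$$\psi(v):=\sum_{k=1}^p16^k\alpha_k^{+1}(v).$$

The next lemma is a quantitative variant of the fact, proved in [6], that all vertices of $Q$ appear in a single two-dimensional projection.

**Lemma 6.** *Let $a\in\{\pm1\}^p$ and $\theta:=v_p(a)$. The affine function*

$$\Phi_a(v):=\psi(v)-16^p(2\theta v_p-\theta^2)$$

*vanishes at $v(a)$ and satisfies $\Phi_a(v)\ge\alpha_k^{a_k}(v)\ge0$ for all $v\in Q$ and all $k$.*

*Proof.* We have $\alpha_k^{+1}\alpha_k^{-1}=\alpha_k^{+1}-v_k^2+\frac1{16}v_{k-1}^2$. Multiplying by $16^k$ and summing over $k$ gives

$$\sum_{k=1}^p16^k\alpha_k^{+1}(v)\,\alpha_k^{-1}(v)=\psi(v)-16^pv_p^2.$$

The left side vanishes at every vertex. Hence $\Phi_a(v)=16^p(v_p-\theta)^2$ at every vertex $v$, and in particular $\Phi_a(v(a))=0$.

At a vertex $v(a')$ we have $v_k\le1/4$ if $a'_k=1$, and $v_k\ge3/4$ if $a'_k=-1$. So $v_k$ determines $a'_k$, and then also $v_{k-1}$. Distinct vertices therefore have distinct last coordinates. These coordinates are integer multiples of $4^{-p}$, so $\Phi_a\ge1$ at every vertex other than $v(a)$.

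By (9), $\alpha_k^{a_k}\le1$ on $Q$. Also $\alpha_k^{a_k}$ vanishes at $v(a)$. The affine inequality $\Phi_a\ge\alpha_k^{a_k}$ thus holds at all vertices, and hence on $Q$. ∎

**Theorem 3.** *Deciding whether a necessarily efficient solution exists is $\Sigma_2^p$-complete for every fixed number $s\ge2$ of objectives, and co-NP-complete for $s=1$. Hardness holds for bounded polyhedra and with only one uncertain objective.*

*Proof.* Let $s=2$; for larger $s$, append zero objectives. Membership follows from Lemma 2. We may assume $p\ge1$. Let $\mathcal M$ consist of the points $(v,t,\xi)$ with $v\in Q$, $t\le1$ and

$$\begin{aligned}
&|\xi_i|\le t&&(1\le i\le N),&&\text{(10a)}\\
&t+\ell_1(\xi)+\ell_2(\xi)+\ell_3(\xi)\ge0&&\text{for each clause }\ell_1\vee\ell_2\vee\ell_3,&&\text{(10b)}\\
&t-\tau\xi_k\le\alpha_k^\tau(v)&&(1\le k\le p,\ \tau=\pm1).&&\text{(10c)}
\end{aligned}$$

This polyhedron is bounded and contains $(v,0,0)$ for every $v\in Q$. The objectives are

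$$f_1:=v_p,\qquad f_2:=-\psi(v)-v_p-(N-\tfrac12)t+\sum_{i=1}^Nc_i\xi_i,\qquad c_i\in[-1,1].$$

All data have polynomial size.

Suppose first that $a$ is blocking. We claim that

$$\sum_{i=1}^N|\xi_i|-(N-\tfrac12)t\le\Phi_a(v)\qquad\text{on }\mathcal M.\tag{11}$$

Since $\Phi_a\ge0$, we may assume that the left side is positive. Then (10a) gives $t>0$ and $|\xi_i|>t/2$ for all $i$. By (10b), the assignment $\operatorname{sgn}\xi$ satisfies $\varphi$. As $a$ is blocking, $a_k\xi_k<0$ for some $k\le p$. Now (10c) and Lemma 6 give

$$t\le t-a_k\xi_k\le\alpha_k^{a_k}(v)\le\Phi_a(v).$$

By (10a), the left side of (11) is at most $t/2$. This proves the claim.

Put $\theta:=v_p(a)$ and $\lambda:=1+2\cdot16^p\theta>0$. For every realization $c$ and every point of $\mathcal M$, (11) yields

$$\lambda f_1+f_2=16^p\theta^2-\Phi_a(v)-(N-\tfrac12)t+\sum_ic_i\xi_i\le16^p\theta^2.$$

Equality holds at $(v(a),0,0)$. This point maximizes a positively weighted sum of the objectives for every realization, so it is necessarily efficient.

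Suppose next that no vector is blocking, and let $(v,t,\xi)\in\mathcal M$. If $t>0$, then $(v,0,0)$ dominates this point for $c=0$. If $t=0$, then $\xi=0$. By (9), we can choose $a$ so that $\alpha_k^{-a_k}(v)\ge1/4$ for all $k$. Let $\sigma$ be a satisfying assignment beginning with $a$.

The point $(v,\frac18,\frac18\sigma)$ satisfies (10a) and (10b). It also satisfies (10c), whose left side is $0$ for $\tau=a_k$ and $1/4$ for $\tau=-a_k$. For $c=\sigma$, it has the same value of $f_1$ as $(v,0,0)$, and its value of $f_2$ is larger by $1/16$. Hence no point of $\mathcal M$ is necessarily efficient. This proves $\Sigma_2^p$-hardness.

Now let $s=1$. For hardness take $p=0$, and omit $v$, $f_1$, the constraints (10c) and the terms of $f_2$ that involve $v$. If $\varphi$ is unsatisfiable, the argument for (11) shows that its left side is never positive. So the origin is optimal for every $c$. If $\varphi$ is satisfiable, the previous two paragraphs show that no point is optimal for all $c$.

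For membership, solve the linear program with the midpoint objective $C^c$. If it has no optimal solution, the answer is "no". Otherwise let $x^c$ be an optimal solution of polynomial size, and suppose that some $x^*$ is necessarily efficient. Then $C(x^*-x^c)\ge0$ for all $C\in\boldsymbol C_1$, with equality for $C=C^c$. Applying this to both $C$ and $2C^c-C$, we get equality for all $C\in\boldsymbol C_1$. So $x^c$ is necessarily efficient as well. Existence thus reduces to testing $x^c$, which is in co-NP by Lemma 2. ∎

## 6 Conclusion

When the number of objectives is part of the input, testing necessary efficiency of a non-degenerate vertex stays co-NP-hard with a margin of $n^{1-\varepsilon}$. A margin of $2n+1$ makes one linear program sufficient at any feasible point. Existence of a necessarily efficient solution on a bounded polyhedron falls from $\Sigma_2^p$-complete to NP-complete between the same two margins. The exact existence problem is $\Sigma_2^p$-complete already for two objectives. It therefore cannot be reformulated in polynomial time as a mixed-integer linear feasibility problem unless $\mathrm{NP}=\Sigma_2^p$.

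We have not determined what happens for gaps between $n^{1-\varepsilon}$ and $2n+1$, such as $n/\log n$. Our gap reduction also uses a specially chosen radius matrix. It would be interesting to know the thresholds for the particular choices $C^\Delta=ee^T$ and $C^\Delta=|C^c|$.
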